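\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\adaptg}{AdaPT$_g$}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Cm}{C_{\mathrm{mask}}}
\newcommand{\Ca}{C_{\mathrm{all}}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{How far should the mirror be stretched?\\ The exact regret of oracle \adaptg}
\author{Claude}
\date{Autonomous unpublished manuscript}

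\begin{document}
\maketitle

\begin{abstract}
We determine how much power the \adaptg{} procedure of Chao and Fithian can have when both its masking function and its analyst are chosen optimally, with knowledge of the data distribution. The procedure controls the false discovery rate by counting $p$-values in a mirror region $\zeta$ times as wide as the rejection region. We consider $n$ i.i.d.\ hypotheses with covariates, whose conditional $p$-value density has a single quadratic minimum, as it does in standard Gaussian mixture models. We also assume a smooth oracle threshold and a smooth power criterion that penalizes randomizing the level. If $\zeta\to0$ and $n\zeta\to\infty$, the least possible loss against the local false discovery rate oracle is asymptotic to $c_1n\zeta^2+c_2/\zeta$, with explicit constants. For fixed $\zeta$ it has order $n$. The best stretch is therefore an explicit multiple of $n^{-1/3}$, and its loss has order $n^{1/3}$. No procedure with the same finite-sample guarantee improves on this order. We find the best constant over all such procedures, and show that every mask misses it by a factor greater than $(125/108)^{1/3}$. The factor is unbounded over models and levels.
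\end{abstract}

\section{Introduction}

\subsection{Masking with a Stretched Mirror}

In covariate-assisted multiple testing, each of $n$ hypotheses comes with a $p$-value $p_i$ and a covariate $x_i\in\mathcal X$. A \emph{procedure} maps these pairs, possibly with external randomization, to a rejection set $\cR$ of size $R$. Its false discovery rate (FDR) is $\EE[V/\max\{R,1\}]$, where $V$ counts the rejected nulls \citep{BH}. Fix $\alpha\in(0,1)$. We call a procedure \emph{valid} if, for every fixed $x_1,\dots,x_n$, its FDR is at most $\alpha$ whenever the null $p$-values have non-decreasing densities and are independent of one another and of the non-null $p$-values.

The \adaptg{} procedure of \citet{CF}, which extends AdaPT \citep{LF}, is valid in this sense. It pairs a red interval $[0,\alpha_m]$ linearly with a blue interval $[\lambda,\nu]$ to its right that is $\zeta$ times as long. The pairing may reverse order (a \emph{tent}) or preserve it (a \emph{comb}). Each $p$-value in either interval becomes a \emph{card}, which shows $x_i$ and the red member $m_i$ of its pair but hides its color. An analyst turns over and removes cards one at a time, while seeing the numbers $R_t$ and $A_t$ of red and blue cards that remain. As soon as
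\begin{equation}\label{eq:stop}
1+A_t\le\alpha\zeta R_t,
\end{equation}
the remaining red cards are rejected. If this never happens, nothing is rejected. The \emph{stretch} $\zeta$ equals $1$ in the original AdaPT.

\subsection{What the Oracle Theorem Leaves Open}

\citet[Theorem 2.2]{CF} identify the best analyst for a given mask when the distribution of the data is known. Three questions remain.
\begin{enumerate}[(i)]
\item How much does this analyst lose against an oracle that need not be valid, and which mask minimizes the loss?
\item Which stretch is best? Chao and Fithian observe that a wide mirror gives a steadier count but admits more non-nulls. Their heuristic default decreases with $n$ until it reaches $\zeta=2$.
\item Can a valid procedure of some other form do better?
\end{enumerate}

We answer all three, with exact leading constants, for i.i.d.\ data under Assumptions~\ref{as:valley}--\ref{as:utility} below. These require a quadratic minimum of the $p$-value density, a smooth oracle threshold, and a smooth criterion that penalizes randomizing the level. Section~\ref{sec:mask} gives the least regret at each stretch, over all masks and analysts, and derives the optimal stretch. Section~\ref{sec:all} shows that the resulting order $n^{1/3}$ cannot be improved by any valid procedure, whereas the constant always can. Section~\ref{sec:related} compares these results with earlier work. The proofs are in the appendices.

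\section{The Regret of \adaptg}\label{sec:mask}

\subsection{Model and Benchmark}

Power is evaluated when the pairs $(x_i,p_i)$ are i.i.d.\ from a fixed law $P$ with conditional density $f(p\mid x)$. Procedures may depend on $P$ and $n$. The space $\mathcal X$ is any standard Borel space, and all functions are assumed jointly measurable.

\begin{assumption}[Quadratic minimum]\label{as:valley}
Each $f(\cdot\mid x):[0,1]\to(0,\infty]$ is continuous, strictly decreasing up to a point $p_*(x)\in(0,1]$, and strictly increasing after it. Put $\pi(x)=f(p_*(x)\mid x)$ and $d(x,p)=f(p\mid x)-\pi(x)$. Uniformly in $x$,
\[
\mathrm{Leb}\{p:d(x,p)\le y\}=(\kappa(x)+o(1))\sqrt y\qquad\text{as }y\downarrow0,
\]
and $\pi$ and $\kappa$ are bounded away from $0$ and $\infty$.
\end{assumption}

Let $\ell(x,p)=\pi(x)/f(p\mid x)$ for $p\le p_*(x)$, and $\ell(x,p)=1$ otherwise. Then $\ell f$ is the largest non-decreasing function below $f$. So $\ell$ is the largest local false discovery rate (lfdr) that a valid procedure must allow for. Write $\ell_i=\ell(x_i,p_i)$, let $G$ be its distribution function, and set
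\[
a(r)=\frac1r\int_0^rG^{-1}(t)\,dt,\qquad a(0)=0.
\]
This is the average lfdr of the most promising fraction $r$ of the hypotheses.

\begin{assumption}[Smooth threshold]\label{as:smooth}
There are $\alpha<u_0<u_*<u_1<1$ with $\EE[\ell\mid\ell\le u_*]=\alpha$ such that, for $u\in[u_0,u_1]$, the equation $\ell(x,p)=u$ has a solution $p=s_u(x)$ that is $C^2$ in $u$. Uniformly in $x$ and $u$, its first two derivatives are bounded, and $s_u$ and $\partial_us_u$ are bounded away from zero.
\end{assumption}

The oracle threshold is $s=s_{u_*}$. It rejects a fraction $r_*=G(u_*)$, and $\EE[\pi s]=\alpha r_*$. On $[u_0,u_1]$ we have $G'(u)=\EE[\pi\,\partial_us_u]/u>0$. Hence $a$ is $C^2$ near $r_*$, with $a(r_*)=\alpha$ and $a'(r_*)=(u_*-\alpha)/r_*$.

The oracle theorem of Chao and Fithian covers every increasing function of $R$. We likewise take a bounded non-decreasing utility $U$ on $[0,1]$, and define the \emph{regret} of a procedure by
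\[
\Reg=n\,\{U(r_*)-\EE\,U(R/n)\}.
\]

\begin{assumption}[Randomizing the level is costly]\label{as:utility}
$U$ is $C^2$ near $r_*$ and $\Lambda=U'(r_*)/a'(r_*)>0$. For some $c>0$ and all $r\in[0,1]$,
\[
\Psi(r):=U(r_*)-U(r)+\Lambda\{a(r)-\alpha\}\ \ge\ c\,(r-r_*)^2.
\]
\end{assumption}

Near $r_*$ we can write $U=\Pow\circ a$, where $\Pow$ is the oracle's power as a function of its level. Then $\Lambda=\Pow'(\alpha)$, and we define the relative curvature
\begin{equation}\label{eq:gamma}
\gamma=-\frac{\alpha\,\Pow''(\alpha)}{2\,\Pow'(\alpha)}>0,\qquad\text{so that}\quad\Psi(r)\sim\frac{\Lambda\gamma}{\alpha}\{a(r)-\alpha\}^2\quad\text{as }r\to r_*.
\end{equation}
Assumption~\ref{as:utility} says that the power curve lies strictly below its tangent at $\alpha$. Some such condition is needed for $U(r_*)$ to be the right benchmark: if $\Psi$ takes a negative value, the oracle gains order $n$ by randomizing between two levels \citep{HR,NW}. Under our assumptions, the least regret among procedures that control the FDR only in the two-groups model with lfdr $\ell$ is $O(1)$. The regret therefore measures the cost of validity.

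The main example is $U(r)=r\{1-a(r)\}$. For this utility, all our results also hold with $n\,\EE U(R/n)$ replaced by $\EE\sum_{i\in\cR}(1-\ell_i)$, the expected number of true discoveries in that two-groups model. Remark~\ref{rem:bench} proves both statements.

\subsection{General Masking Functions}

A \emph{mask of stretch $\zeta$} specifies, for each $x$, disjoint red and blue subsets of $[0,1]$ and a bimeasurable bijection $\tau_x$ from red to blue such that
\[
\tau_x(m)>m,\qquad\mathrm{Leb}(\tau_xB)=\zeta\,\mathrm{Leb}(B)\quad\text{for every measurable red set }B.
\]
This includes tents and combs, up to endpoints, and allows any dependence on the covariate. The analyst may randomize, and also sees all pairs $(x_i,p_i)$ that are not cards. Removing several cards between checks of \eqref{eq:stop} can only shrink $\cR$, so we need not consider it.

Under $P$, given everything that is shown on the cards, the colors are independent. Card $i$ has blue odds $\zeta L_i$, where
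\[
L_i=L(x_i,m_i),\qquad L(x,m)=\frac{f(\tau_xm\mid x)}{f(m\mid x)}\ \ge\ \ell(x,m).
\]
We use two published results. Both concern only the colors, so they apply to every mask.

\begin{fact}[{\citealp[Lemma 2]{LF}}, as applied in {\citealp[Appendix A.1]{CF}}]\label{f:lf}
Suppose that, given the masked data and the colors of the non-null cards, the null cards have independent colors with blue odds at least $\zeta$. If $V$ red and $V^{\rm b}$ blue null cards remain when the procedure ends, then $\EE[V/(1+V^{\rm b})]\le1/\zeta$.
\end{fact}

\begin{fact}[{\citealp[Theorems 2.2 and A.2]{CF}}]\label{f:cf}
If the colors are independent given the masked data, then removing cards in decreasing order of their blue probabilities maximizes $\PP(R\ge j)$ for every $j$.
\end{fact}

By Fact~\ref{f:lf}, every mask and analyst give a valid procedure.

\subsection{Exact Regret and the Optimal Stretch}

Put $\rho=\alpha/u_*$, let $\beta$ be the positive solution of $1-e^{-\beta}=\rho\beta$, and define
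\[
M=\EE\bigg[\frac{s^3}{\kappa^2}\bigg],\qquad
\omega=\frac1{2(1-\rho)}-\frac1\beta=\int_0^1y\,\frac{1-e^{-\beta(1-y)}}{1-\rho}\,dy.
\]
The fraction in the integral is a probability density on $[0,1]$. It is decreasing, and its ratio to $1-y$ is increasing, so $1/3<\omega<1/2$. Let $\Reg_n(\zeta)$ be the infimum of the regret over all masks of stretch $\zeta$ and all analysts.

\begin{theorem}\label{thm:mask}
Suppose Assumptions~\ref{as:valley}--\ref{as:utility} hold.
\begin{enumerate}[(a)]
\item If $\zeta=\zeta_n\to0$ and $n\zeta\to\infty$, then
\begin{equation}\label{eq:main}
\Reg_n(\zeta)=(1+o(1))\,\frac{\Lambda}{r_*}\bigg(\frac{Mn\zeta^2}{3}+\frac{\gamma+\omega}{\zeta}\bigg).
\end{equation}
This is attained by tents and combs whose position depends on $x$, with cards removed in decreasing order of $\ell(x_i,m_i)$. If $p_*\equiv1$, one may use the single tent with $\alpha_m=\lambda=1/(1+\zeta)$ and $\nu=1$.
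\item If $\zeta_n$ is bounded away from zero, or if $n\zeta_n$ is bounded, then $\liminf_n\Reg_n(\zeta_n)/n>0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mask}. The term in $M$ comes from the excess of $f$ over its minimum in the mirror region. The term in $\gamma$ comes from fluctuations of the blue count. The term in $\omega$ arises because that count is an integer: \eqref{eq:stop} holds with some slack when the procedure stops, and $\omega$ is the limiting mean of the slack. The theorem shows that no mask or analyst can trade these losses against one another to get below their sum. Minimizing \eqref{eq:main} over $\zeta$ gives the following.

\begin{corollary}\label{cor:stretch}
Under Assumptions~\ref{as:valley}--\ref{as:utility}, $\inf_\zeta\Reg_n(\zeta)\sim\Cm n^{1/3}$. Moreover, $\Reg_n(\zeta_n)\sim\Cm n^{1/3}$ if and only if $\zeta_n\sim\zeta_n^*$, where
\[
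\zeta_n^*=\bigg\{\frac{3(\gamma+\omega)}{2Mn}\bigg\}^{1/3},\qquad
\Cm=\frac\Lambda{r_*}\bigg\{\frac{3(\gamma+\omega)}2\bigg\}^{2/3}M^{1/3}.
\]
\end{corollary}

\section{How Much Other Procedures Can Gain}\label{sec:all}

\subsection{The Best Valid Procedure}

Let $w(x)=\pi(x)s(x)/(\alpha r_*)$, so that $\EE w=1$.

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{as:valley}--\ref{as:utility}, the infimum of the regret over all valid procedures is $(\Ca+o(1))n^{1/3}$, where
\[
\Ca=\frac{3\Lambda}{5r_*}\,(3\gamma)^{2/3}\,\EE\big[s\,(w/\kappa)^{2/3}\big].
\]
Consequently
\begin{equation}\label{eq:ratio}
\frac{\Cm}{\Ca}=\Big(\frac{125}{108}\Big)^{1/3}\cdot\Big(1+\frac\omega\gamma\Big)^{2/3}\cdot\frac{\{\EE[s^3/\kappa^2]\}^{1/3}}{\EE[(s^3/\kappa^2)^{1/3}w^{2/3}]}\ >\ \Big(\frac{125}{108}\Big)^{1/3}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:all}. The first factor in \eqref{eq:ratio} is the cost of giving all blue points equal weight, where a parabolic weight is best. The second is the cost of the slack. The third, which is at least $1$ by H\"older's inequality, is the cost of using one stretch for all covariate values.

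\subsection{A Procedure That Attains the Bound}\label{sec:proc}

We replace the blue count by a kernel average, use it to choose weights, and run a weighted step-up procedure. Put $\delta=n^{-2/3}$ and
\begin{equation}\label{eq:kernel}
y(x)=\bigg\{\frac{3\gamma\,w(x)}{n\,\kappa(x)}\bigg\}^{2/3},\qquad
k(x,p)=\frac{(y(x)-d(x,p))_+}{\int_0^1(y(x)-d(x,q))_+\,dq}.
\end{equation}
Let $\dot s=\partial_us_u|_{u=u_*}$, $\sigma(x)=(s(x),\dot s(x))$ and $v=(v_0,v_1)=\EE[\pi\sigma]$, so that $v_0=\alpha r_*$. From the data, compute
\[
Y_i=\frac{k(x_i,p_i)\,\sigma(x_i)}n,\qquad\hat v=(\hat v_0,\hat v_1)=\sum_iY_i,\qquad\hat\Sigma=\sum_iY_iY_i^\top.
\]
For $\hat v$ near $v$, define
\[
t=-\frac{\hat v_0-v_0}{(1-\rho)v_1},\qquad F(\hat v)=\frac{(1,t)}{\hat v_0+t\hat v_1}.
\]
The map $F$ is smooth near $v$ and satisfies $\hat v\cdot F(\hat v)=1$. Let $b=-\mathrm{tr}\{\nabla F(v)\,\EE\hat\Sigma\}$ and $\alpha'=\alpha/(1+b+n^{-1/20}\delta)$. Here and below $\EE\hat\Sigma$ is the constant computed under $P$. Fix $r_1\in(r_*,1)$ with $\inf_x\{s_{u_1}(x)-s(x)r_1/r_*\}>0$. The procedure has two steps.
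\begin{enumerate}[1.]
\item Reject nothing unless $\|\hat v-v\|\le n^{-1/10}$ and $\|\hat\Sigma-\EE\hat\Sigma\|\le n^{-1/10}\delta$.
\item Put $c_i(j)=\alpha'\,\sigma(x_i)\cdot F(\hat v)\,\min\{j/n,r_1\}$. Let $R$ be the largest $j$ for which at least $j$ indices satisfy $p_i\le c_i(j)$. Reject those with $p_i\le c_i(R)$.
\end{enumerate}
This procedure is valid for all $n$ beyond a threshold that depends only on $P$, $\alpha$ and $U$. It is tuned to $P$, and its purpose is to show that $\Ca$ is sharp.

\subsection{Examples}

\paragraph{Gaussian mixtures.}
Let $z\sim\mathcal N(\theta,1)$, where $\theta\mid x$ follows the mixture model of \citet{CF}: finitely many fixed Gaussian components, with weights depending on $x$. Suppose that some component has positive variance and that the weights are bounded away from zero. As functions of $z$, the densities of the one-sided and two-sided $p$-values are
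\[
\EE\big[e^{\theta z-\theta^2/2}\mid x\big]\qquad\text{and}\qquad\EE\big[e^{-\theta^2/2}\cosh(\theta z)\mid x\big].
\]
Both are smooth, have positive second derivative, and diverge as $|z|\to\infty$. So each has a single quadratic minimum, and $p_*\equiv1$ in the two-sided case. By the implicit function theorem, $s_u$ is smooth with positive derivative for $0<u<1$. All bounds are uniform in $x$, since the weights lie in a compact set. Hence Assumptions~\ref{as:valley} and~\ref{as:smooth} hold for every $\alpha<\EE[\ell\mid\ell<1]$. Assumption~\ref{as:utility} holds for any $U=\Pow\circ a$ with $\Pow\in C^2[0,1]$ and $\Pow'>0>\Pow''$. For true discoveries it must be checked in the given model.

\paragraph{An explicit model for true discoveries.}
Take no covariates and $f(p)=\frac38(p^{-1/2}+p^{1/2})$, so that $\pi=3/4$ and $\kappa^2=32/3$. At the threshold $p=q^2$,
\[
a=\frac{3q}{3+q^2},\qquad U=\frac{1-(1-q)^3}4,\qquad
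\frac{d}{dq}\log\frac{dU}{da}=-\frac2{1-q}+\frac{4q}{3+q^2}+\frac{2q}{3-q^2}<0.
\]
The power curve is strictly concave, so all three assumptions hold for $0<\alpha<3/4$. As $\alpha\to0$ we have $\gamma\sim\alpha$, and the ratio \eqref{eq:ratio} diverges.

At $\alpha=0.1$ we get $\gamma\approx0.102$, $\omega\approx0.372$ and $\Cm/\Ca\approx2.9$. The oracle threshold is only about $0.01$, which gives $\Cm\approx0.03$ and $\zeta_n^*\approx195\,n^{-1/3}$. Thus the leading term of the loss is small here, and $\zeta_n^*$ falls to the default value $2$ only at about $n=10^6$. Corollary~\ref{cor:stretch} is not an argument for a small stretch in a small study.

\section{Comparison with Earlier Work}\label{sec:related}

The closest result is Fact~\ref{f:cf}, which optimizes the analyst for a fixed mask. We use it to reduce all analysts to one whose slack can be computed. \citet{DRW} propose several masking functions for familywise error control. \citet{RK} ask whether the $+1$ in \eqref{eq:stop}, which comes from \citet{BC}, can be lowered.

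\citet{CLK} optimize the number of synthetic nulls in a related masking method. There the cost of extra nulls is that they disturb learning, and a square-root rule is derived for an approximation to the power. Our analyst has nothing to learn, so the tradeoff is a different one.

\citet{SC}, \citet{HR} and \citet{NW} study optimal power when error control is required only in a known two-groups model. This is our benchmark. \citet{GR} give procedures with finite-sample FDR control that adaptively find a low-density interval, and prove that they are asymptotically optimal within a class of adaptive Benjamini--Hochberg procedures. Theorem~\ref{thm:all} concerns the next order, allows covariates, and covers all valid procedures, but its upper bound is not adaptive.

\citet{Neuvial} chooses the window for estimators of the null proportion, including that of \citet{STS}, by minimizing mean squared error. At a quadratic minimum this gives width $n^{-1/5}$. Regret is linear in the bias, which is why our width is smaller. \citet{SXF} obtain regret $n^{-2/3}$ per hypothesis in a weighted classification problem. That rate comes from estimating an unknown threshold, whereas ours persists when the threshold is known. Table~\ref{tab} collects our results.

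\begin{table}[ht]
\centering
\caption{Least regret in each class, under Assumptions~\ref{as:valley}--\ref{as:utility} with $P$ known.}\label{tab}
\begin{tabular}{lll}
\toprule
Class of procedures & FDR guarantee & Least regret\\
\midrule
\adaptg, fixed stretch & Valid & $\Theta(n)$\\
\adaptg, $\zeta\asymp n^{-1/5}$ & Valid & $\Theta(n^{3/5})$\\
\adaptg, any stretch & Valid & $(\Cm+o(1))n^{1/3}$\\
All procedures & Valid & $(\Ca+o(1))n^{1/3}$\\
All procedures & One two-groups model & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools are borrowed. Lemma~\ref{lem:change} is a constrained risk inequality in the manner of \citet{BL} and \citet{DSH}. The slack is an overshoot of the kind studied in sequential analysis \citep{Siegmund}. The kernel \eqref{eq:kernel} is asymptotically that of \citet{Epa}. Section~\ref{sec:proc} combines $p$-value weighting \citep{GRW} with averages of transformed $p$-values \citep{DM}, and its validity proof uses a leave-one-out argument as in \citet{BR}.

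\section{Discussion}

\subsection{Unknown Models}

The lower bounds apply in particular to procedures that must estimate $P$. The upper bounds use $P$, and we have not shown that the constants can be attained without it. In one case the order can be. With no covariates and $p_*=1$, the optimal analyst removes the largest $m_i$ first, and the tent in Theorem~\ref{thm:mask} with $\zeta=n^{-1/3}$ has regret $O(n^{1/3})$ while using no knowledge of $f$.

\subsection{Other Settings}

We treat procedures that see only $(x_i,p_i)$, so the signs of two-sided $z$-values are not used. The lower bound in Theorem~\ref{thm:all} relies on validity under arbitrary non-null distributions. It does not cover procedures that are valid only in a parametric family. Sparse models that change with $n$, and densities with other behavior at the minimum, are also outside our assumptions.

\subsection{Summary}

Under our assumptions, oracle \adaptg{} with a stretch of order $n^{-1/3}$ has the best order of regret available to any valid procedure, and no other order of stretch does. What can still be gained by leaving the masking framework is the factor \eqref{eq:ratio}.

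\appendix

\section{Two Lemmas on Regret}

Constants $c,C>0$ do not depend on $n$ or $x$. For a procedure, write $r=R/n$. For a function $e(x,p)$, write
\[
\av e=\frac1R\sum_{i\in\cR}e(x_i,p_i)\quad(0\text{ if }R=0),\qquad e_*=\EE[e\mid\ell\le u_*].
\]
Let $G_n$ be the empirical distribution function of the $\ell_i$, and define $a_n$ from $G_n$ as $a$ was defined from $G$. Put $\Delta=\sup|G_n-G|$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality gives $\PP(\Delta>t)\le2e^{-2nt^2}$. Finally, set
\[
T=\av\ell,\qquad D=T-a_n(r)\in[0,1],\qquad\cR_*=\{i:\ell_i\le u_*\},\qquad X=\frac1n\sum_{i\in\cR\triangle\cR_*}|\ell_i-u_*|.
\]
Thus $\EE T$ is the FDR in the two-groups model with lfdr $\ell$, and $D=0$ if $\cR$ consists of the $R$ smallest $\ell_i$. The null densities of that model are non-decreasing, so every valid procedure has $\EE T\le\alpha$.

\subsection{Decomposing the Regret}

\begin{lemma}\label{lem:decomp}
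Consider a sequence of procedures and numbers $\delta=\delta_n$ with $n\delta\to\infty$.
\begin{enumerate}[(a)]
\item If $\EE(r-r_*)^2=O(\delta)$, then $\Reg/n=\EE\Psi(r)+\Lambda(\alpha-\EE T)+\Lambda\EE D+o(\delta)$.
\item If $\EE T\le\alpha$ and $\Reg\le Cn\delta$, then $\EE(r-r_*)^2$, $\alpha-\EE T$, $\EE D$ and $\EE X$ are all $O(\delta)$. If also $\delta\to0$, then $\av e-e_*\to0$ in probability for every uniformly bounded sequence of functions $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K(r)=ra(r)$ and $J(u)=\int_0^uG$, with empirical versions $K_n$ and $J_n$. Then $K(r)=\max_{0\le u\le1}\{ru-J(u)\}$, and likewise for $K_n$. In particular $|K_n-K|\le\Delta$.

Let $\xi=J_n(u_*)-J(u_*)$. Then $\EE\xi=0$, $|\xi|\le\Delta$ and $|J_n(u)-J(u)-\xi|\le\Delta|u-u_*|$. A maximizer in either problem satisfies $G(u-)-\Delta\le r\le G(u)+\Delta$. Since $G'(u_*)>0$, this forces $|u-u_*|\le C(|r-r_*|+\Delta)$. Therefore
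\begin{equation}\label{eq:K}
|K_n(r)-K(r)+\xi|\le C\Delta(|r-r_*|+\Delta).
\end{equation}

We claim that for every $\eta>0$ there is $C_\eta$ such that, almost surely and for all $r$,
\begin{equation}\label{eq:a}
|a_n(r)-a(r)+\xi/r_*|\le\eta(r-r_*)^2+C_\eta\Delta^2.
\end{equation}
For $r\ge r_*/2$ this follows from \eqref{eq:K}. For smaller $r$, choose $\varepsilon\in(0,r_*/2)$ with $a(\varepsilon)-a(0+)\le\eta r_*^2/8$. If $r\ge\varepsilon$, then $|a_n(r)-a(r)|\le\Delta/\varepsilon$. If $0<r<\varepsilon$, both numbers lie in $[a(0+),a(\varepsilon)+\Delta/\varepsilon]$. At $r=0$ both vanish. In each case the left side of \eqref{eq:a} is at most $\eta r_*^2/8+2\Delta/\varepsilon\le\eta r_*^2/4+C_\eta\Delta^2$, which proves the claim.

By definition, $\Reg/n=\EE\Psi(r)+\Lambda\{\alpha-\EE a(r)\}$. So \eqref{eq:a} gives
\begin{equation}\label{eq:decomp}
\big|\Reg/n-\EE\Psi(r)-\Lambda(\alpha-\EE T)-\Lambda\EE D\big|\le\Lambda\eta\,\EE(r-r_*)^2+\Lambda C_\eta/n.
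\end{equation}
Letting $\eta\downarrow0$ proves (a).

For (b), fix $\eta$ so small that $\Lambda\eta(r-r_*)^2\le\Psi(r)/2$. The three subtracted terms in \eqref{eq:decomp} are nonnegative, so each is $O(\delta)$. Also, by \eqref{eq:K},
\[
X=rD+K_n(r)-ru_*+J_n(u_*)\le D+C(r-r_*)^2+C\Delta^2,
\]
so $\EE X=O(\delta)$. Since $\ell$ has no atom at $u_*$, $X\to0$ implies $|\cR\triangle\cR_*|/n\to0$ in probability. The last assertion follows by applying Chebyshev's inequality to sums over $\cR_*$.
\end{proof}

\begin{remark}\label{rem:bench}
By \eqref{eq:decomp}, $\EE T\le\alpha$ implies $\Reg\ge-C$. The rule that rejects as many of the smallest $\ell_i$ as it can subject to $T\le\alpha$ has $D=0$, $|r-r_*|\le C(\Delta+1/n)$ and $\alpha-T\le C(\Delta^2+1/n)$. Its regret is therefore $O(1)$.

For $U(r)=r\{1-a(r)\}$ we have $n^{-1}\sum_{i\in\cR}(1-\ell_i)=U(r)-rD-\{K_n(r)-K(r)\}$. By \eqref{eq:K}, the loss of true discoveries obeys \eqref{eq:decomp} with the extra nonnegative term $\EE[rD]$. So whenever this loss is $O(n\delta)$ for a valid procedure, it equals $\Reg+n\EE[rD]+o(n\delta)$. Our lower bounds therefore apply to it. So do our upper bounds, because their procedures have $\EE D=o(\delta)$.
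\end{remark}

\subsection{Changing the Measure}

For a bounded function $\varphi(x,p)\ge0$, let $\EE'$ denote expectation when the pairs are i.i.d.\ from the law proportional to $(1+\varphi)P$.

\begin{lemma}\label{lem:change}
Consider valid procedures with $\Reg\le o(n)$. Suppose that functions $\varphi,e\ge0$ and a statistic $W\ge0$, all depending on $n$, satisfy $\EE'[T+\av e+W]\le\alpha$. Put $\chi^2=n\EE\varphi^2$.
\begin{enumerate}[(a)]
\item If $\chi^2$ and $\sup e$ are bounded, then $e_*\to0$.
\item Let $\delta\to0$ and $n\delta\to\infty$. If $\Reg/n$, $\chi^2$, $\sup\varphi$, $\sup e$ and $\sup W$ are at most $C\delta$, then
\[
\frac{\Reg}{n\Lambda}\ \ge\ e_*+\EE W-\frac{\alpha\chi^2}{4\gamma}-o(\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The likelihood ratio is $\cL=\prod_i\{1+\psi(x_i,p_i)\}$, where $\psi=(\varphi-\EE\varphi)/(1+\EE\varphi)$. It satisfies $\EE\cL^2\le\exp(\chi^2)$. So convergence in probability under $P$ carries over to the new law. By Lemma~\ref{lem:decomp}(b), $T\to\alpha$ and $\av e-e_*\to0$ under both laws. This proves (a).

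For (b), the same argument applied to $e/\delta$ gives $\EE'\av e=e_*+o(\delta)$. Also $\|\cL-1\|_2\le(1+o(1))\chi\to0$, so $\EE'W=\EE W+o(\delta)$. Put $B=a_n(r)-\alpha$, which is at most $T-\alpha$. Then $\EE'B\le-e_*-\EE W+o(\delta)$, and Lemma~\ref{lem:decomp} gives
\begin{equation}\label{eq:cov}
\Reg/n=\EE\Psi(r)-\Lambda\EE B+o(\delta)\ \ge\ \Lambda(e_*+\EE W)+\EE\Psi(r)+\Lambda\EE[(\cL-1)B]-o(\delta).
\end{equation}

For $j=0,\dots,4$ we have $\EE\cL^j=1+\binom j2n\EE\psi^2+O(\delta^2)$. The fourth difference of a quadratic vanishes, so $\EE(\cL-1)^4=O(\delta^2)$. The event $\mathcal F=\{|r-r_*|>\delta^{1/10}\}$ has probability $O(\delta^{4/5})$. By H\"older's inequality, it contributes $O(\delta^{1/2}\delta^{3/5})=o(\delta)$ to $\EE[(\cL-1)B]$.

Off $\mathcal F$ we have $|a_n(r)-a(r)|\le C\Delta$, so \eqref{eq:gamma} gives
\[
\|B\one_{\mathcal F^c}\|_2\le\{\alpha\EE\Psi(r)/(\Lambda\gamma)\}^{1/2}+o(\sqrt\delta).
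\]
By Cauchy--Schwarz and completing the square,
\[
\EE\Psi(r)+\Lambda\EE[(\cL-1)B]\ \ge\ \EE\Psi(r)-\chi\{\Lambda\alpha\EE\Psi(r)/\gamma\}^{1/2}-o(\delta)\ \ge\ -\frac{\Lambda\alpha\chi^2}{4\gamma}-o(\delta).
\]
Substituting in \eqref{eq:cov} proves (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:mask}}\label{app:mask}

Throughout this appendix, $\delta=\zeta^2+1/(n\zeta)$. Let $A$ be the number of blue cards left at the end. The \emph{slack} is $\Omega=\alpha\zeta R-1-A$ if $R>0$, and $\Omega=0$ otherwise.

\subsection{A Family of Constraints}

Fact~\ref{f:lf} holds for many null distributions whose densities are not monotone. Each of them constrains the procedure.

\begin{lemma}\label{lem:constraint}
Let $\varphi\ge0$ vanish on the red set, and put $f'=(1+\varphi)f$. Let $h$ be a function on the red set with $0\le h(x,m)\le\min\{f(m\mid x),f'(\tau_xm\mid x)\}$. Let $A^h$ count the blue cards left at the end that have $h(x_i,m_i)>0$. Then every analyst satisfies
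\[
\EE'\bigg[\av{h/f}\,\frac{\alpha\zeta R}{1+A^h}\bigg]\le\alpha.
\]
\end{lemma}

\begin{proof}
Given the data, independently label card $i$ null with probability $h(x_i,m_i)/f'(p_i\mid x_i)$. Label all other points non-null. Given the covariates and labels, the $p$-values are independent, and a null $p$-value has the same density at $m$ and at $\tau_xm$. So null cards have blue odds $\zeta$. Apply Fact~\ref{f:lf}. We have $V^{\rm b}\le A^h$, and the conditional mean of $V$ given the data and the analyst's randomization is $R\av{h/f}$.
\end{proof}

\subsection{The Limiting Slack}

Suppose the analyst removes cards in decreasing order of a \emph{score}, a function of $(x_i,m_i)$, with ties broken by index. Let $R(u)$ and $A(u)$ count the red and blue cards with score at most $u$, and put
\[
Z(u)=\alpha\zeta R(u)-A(u)-1.
\]

\begin{lemma}\label{lem:slack}
Let $\zeta\to0$. Suppose that each score is at most $L_i$, and that scores at most $u_1$ are uniformly within $o(1)$ of $L_i$. Suppose also that $Z(u_*-\eta)\to\infty$ and $Z(u_*+\eta)\to-\infty$ in probability for every small $\eta>0$. Then $\EE\min\{\Omega,1\}\to\omega$.
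\end{lemma}

\begin{proof}
Choose $\eta_n\to0$ so slowly that both limits still hold. Condition on the masked data and list the cards in the reverse of their order of removal. Let $Z_j$ be the walk that starts at $-1$, rises by $\alpha\zeta$ at each red card, and falls by $1$ at each blue card. Its steps are independent. The slack is its last nonnegative value, if it has one. Let $j_0$ and $j_1$ be the numbers of cards with scores at most $u_*-\eta_n$ and $u_*+\eta_n$.

Fix $H>1$. With probability tending to one, $Z_{j_0}>H>Z_{j_1}$. Let $j^\circ$ be the first index after $j_0$ with $Z_{j^\circ}\le H$, so that $z=Z_{j^\circ}\in(H-1,H]$. Start an infinite walk $\tilde Z$ at $z$, with i.i.d.\ colors of blue odds $\zeta(u_*-\eta_n)$. Couple it with the steps after $j^\circ$ so that every blue step of $\tilde Z$ is blue for $Z$. Then $Z$ stays at or below $\tilde Z$ until the cards run out.

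Fix $Q>0$. Up to $j_1$, each step disagrees with probability $o(\zeta)$. So with probability tending to one the walks agree for $\min\{\lceil Q/\zeta\rceil,j_1-j^\circ\}$ steps. The minimum of $\tilde Z$ over $\lceil Q/\zeta\rceil$ steps is tight, whereas $Z_{j_1}\to-\infty$. Hence $j_1-j^\circ>\lceil Q/\zeta\rceil$ with probability tending to one. The steps of $\tilde Z$ have mean at most $-c\zeta$ and variance at most $C\zeta$. By the H\'ajek--R\'enyi inequality, the probability that $\tilde Z$ is nonnegative at any step from $\lceil Q/\zeta\rceil$ on tends to zero as $Q\to\infty$, uniformly in large $n$. Therefore $\Omega$ equals the last nonnegative value of $\tilde Z$ with probability tending to one.

That value occurs just before a blue step and lies in $[0,1)$. The runs of red steps are geometric. So the values of $\tilde Z$ just before its successive blue steps converge jointly in law, uniformly in $z\in[H-1,H]$, to
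\[
S_l=z+\rho(E_1+\dots+E_l)-(l-1),\qquad l\ge1,
\]
where the $E_l$ are i.i.d.\ standard exponential. The index of the last nonnegative term is tight, and the $S_l$ have continuous laws. So the last nonnegative term converges in law as well.

Given $S_l=y\in[0,1)$, a later term is nonnegative exactly when $y-1+\rho t-\Pi_t$ reaches $0$, where $\Pi$ is a unit Poisson process. This process has negative drift and no upward jumps, and $\exp\{\beta(\rho t-\Pi_t)\}$ is a martingale. The probability of reaching $0$ is therefore $e^{-\beta(1-y)}$. Hence the mean of the last nonnegative term is
\[
\sum_{l\ge1}\EE\Big[S_l\big(1-e^{-\beta(1-S_l)}\big)\one\{0\le S_l<1\}\Big].
\]
The walk $S_l$ is non-lattice with mean step $-(1-\rho)$. By the renewal theorem on the line \citep[Section XI.9]{Feller}, its expected occupation measure converges vaguely to $\mathrm{Leb}/(1-\rho)$ as $z\to\infty$. So the displayed sum tends to $\omega$. Let $n\to\infty$ and then $H\to\infty$.
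\end{proof}

\subsection{The Upper Bound in Part (a)}

\paragraph{The mask.}
Take $[0,s_{u_1}(x)]$ as the red set. Let $\tau_x$ be linear with slope $\pm\zeta$, mapping $[0,s(x)]$ onto the sublevel interval of $d(x,\cdot)$ that has length $\zeta s(x)$. For large $C$, the interval $\{d\le C\zeta^2\}$ contains this one and has length at least $3\zeta$. So one of the two slopes keeps the whole blue set inside it. For large $n$ it lies to the right of the red set, on which $d\ge c$. By Assumption~\ref{as:valley},
\begin{equation}\label{eq:goodmask}
d(x,\tau_xm)\le C\zeta^2\quad\text{for }m\le s_{u_1}(x),\qquad
\int_0^{s}d(x,\tau_xm)\,dm=(1+o(1))\frac{\zeta^2s^3}{3\kappa^2}.
\end{equation}
We use only \eqref{eq:goodmask} and the fact that $[0,s_{u_1}(x)]$ is red. When $p_*\equiv1$, both also hold for the tent $\tau m=1-\zeta m$ in the theorem. The score is $\ell(x_i,m_i)$.

\paragraph{Concentration.}
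For $u\in[u_0,u_1]$ we have $R(u)=nG_n(u)$ and
\begin{equation}\label{eq:Z}
\frac{Z(u)}{n\zeta}=\mu(u)+N(u)+O(\delta),\qquad\mu(u)=G(u)\{\alpha-a(G(u))\},\quad N(u)=\frac{Z(u)-\EE Z(u)}{n\zeta}.
\end{equation}
Here $\mu(u_*)=0$ and $\mu'(u)=(\alpha-u)G'(u)\le-c$. Let $\bar N=\sup_{[u_0,u_1]}|N|$. Apply DKW to the red counts, Bernstein's inequality to $A(u_1)$, and DKW to the blue scores given $A(u_1)$. This yields
\begin{equation}\label{eq:tail}
\PP(\bar N>t)\le Ce^{-cn\zeta t^2},\qquad0<t\le1.
\end{equation}
The same decomposition on $|u-u_*|\le\eta$ shows that the supremum of $|N(u)-N(u_*)|$ there has second moment at most $C\{\eta/(n\zeta)+1/n\}$. By \eqref{eq:goodmask}--\eqref{eq:tail}, Lemma~\ref{lem:slack} applies.

Let $\cE$ be the event that $\bar N\le\frac12\min\{\mu(u_0),-\mu(u_1)\}$ and that every card with score above $u_1$ is removed. Such cards have blue odds at least $\zeta u_1$, and $u_1>\alpha$. So along them $\exp(c'Z_j)$ is a supermartingale for a small fixed $c'>0$. The walk therefore rises by $cn\zeta$ after $Z(u_1)$ with exponentially small probability. With \eqref{eq:tail}, this gives $\PP(\cE^c)\le Ce^{-cn\zeta}$, and hence $n\zeta\,\PP(\cE^c)=o(\delta)$.

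On $\cE$ we have $Z(u_0)\ge cn\zeta$ and $Z(u_1)<0$. Scores in $[u_0,u_1]$ are almost surely distinct. So the final cards are those with score at most some $\hat u\in[u_0,u_1]$, and
\[
D=0,\qquad\Omega=Z(\hat u)\in[0,1),\qquad A>\alpha\zeta R-2\ge cn\zeta.
\]

\paragraph{The fluctuation term.}
On $\cE$, \eqref{eq:Z} gives $\mu(\hat u)=-N(\hat u)+O(\delta)$. Hence $|r-r_*|\le C(\bar N+\Delta+\delta)$, and $(r-r_*)^2/\delta$ is uniformly integrable by \eqref{eq:tail}. Also $\hat u\to u_*$ in probability, so
\[
a(r)-\alpha=N(u_*)/r_*+o_P(\sqrt\delta).
\]
The variable $\sqrt{n\zeta}\,N(u_*)$ has bounded fourth moment and variance tending to $\alpha r_*$. By \eqref{eq:gamma},
\begin{equation}\label{eq:var}
\EE\Psi(r)=\frac{\Lambda\gamma}{n\zeta r_*}+o(\delta).
\end{equation}

\paragraph{The unused level.}
Run the procedure on the cards with score at most $u_1$, which changes nothing on $\cE$. These cards have $L_i<1$. Label them as in Lemma~\ref{lem:constraint}, with $\varphi=0$ and $h=Lf$. Every blue card is then null. Given the masked data and the labels, the null colors are i.i.d.\ with blue odds $\zeta$.

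Let $V_t$ count the remaining red null cards. The ratio $\zeta V_t/(1+A_t)$ has initial mean $1-\PP(A_0=0)$. By exchangeability it is a martingale until $A_t$ reaches $0$, because for $A\ge1$
\[
\frac V{V+A}\cdot\frac{V-1}{1+A}+\frac A{V+A}\cdot\frac VA=\frac V{1+A}.
\]
It is bounded by $n\zeta$, and on $\cE$ the procedure stops before $A_t$ reaches $0$. Optional stopping, followed by averaging over the labels, gives
\[
\alpha=\EE\Big[\av L\Big(1+\frac\Omega{1+A}\Big)\one_\cE\Big]+o(\delta).
\]
On $\cE$, the quantity $\av{L-\ell}/\zeta^2$ is bounded. It tends to $M/(3r_*)$ in probability, by \eqref{eq:goodmask} and $\hat u\to u_*$. Likewise $n\zeta\av L/(1+A)$ is bounded and tends to $1/r_*$. By Lemma~\ref{lem:slack},
\[
\alpha-\EE T=\frac{M\zeta^2}{3r_*}+\frac\omega{n\zeta r_*}+o(\delta).
\]
Together with \eqref{eq:var}, $\EE D=o(\delta)$ and Lemma~\ref{lem:decomp}(a), this proves the upper bound in \eqref{eq:main}.

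\subsection{A Perturbation for Every Mask}

Fix any mask and analyst, and numbers $t,\varepsilon\ge0$ with $t+\varepsilon\le(1-u_*)\inf\pi$. For $p\le s(x)$, let $\bar d(x,p)=\min\{d(x,\tau_xp),t\}$ if $p$ is red, and $\bar d(x,p)=t$ otherwise. Define
\[
e=\frac{\bar d+\varepsilon\pi}f\,\one\{p\le s(x)\}.
\]
Let $\varphi=\varepsilon$ at the blue points $\tau_xm$ with $m\le s(x)$ and $d(x,\tau_xm)\le t+\varepsilon$, and let $\varphi=0$ elsewhere.

The function $h=(\ell+e)f$ is allowed in Lemma~\ref{lem:constraint}. Indeed, $\ell+e\le1$ by the choice of $t$ and $\varepsilon$. For red $m>s(x)$, the bound $h\le f'(\tau_xm\mid x)$ follows from $\ell\le L$. For red $m\le s(x)$, we have $h=\pi+\bar d+\varepsilon\pi$. The value $f'(\tau_xm\mid x)$ either equals $(1+\varepsilon)\{\pi+d(x,\tau_xm)\}$ or exceeds $\pi+t+\varepsilon$. Both are at least $h$, because $\pi\le1$.

When $R>0$, we have $\alpha\zeta R/(1+A^h)\ge1+\Omega/(\alpha\zeta R)$. The lemma therefore gives
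\begin{equation}\label{eq:W}
\EE'[T+\av e+W]\le\alpha,\qquad W=\frac{T\min\{\Omega,1\}}{\alpha\zeta R}\,\one\{r\ge r_*/2\}\le\frac C{n\zeta}.
\end{equation}
For $y<t$, the set $\{p\le s:\bar d\le y\}$ has measure at most $\mathrm{Leb}\{d\le y\}/\zeta$. Hence
\begin{equation}\label{eq:echi}
e_*\ge\varepsilon\alpha+\frac1{r_*}\EE\int_0^t\Big(s-\frac{\mathrm{Leb}\{d\le y\}}\zeta\Big)_+dy,\qquad
\chi^2\le n\zeta\varepsilon^2(\alpha r_*+t+\varepsilon).
\end{equation}

\subsection{Proof of Part (b)}

Suppose that some masks and analysts have $\Reg\le o(n)$ along a subsequence. If $\zeta$ is bounded away from zero, take $\varepsilon=0$ and a small fixed $t>0$. If $n\zeta$ is bounded, take $t=0$ and a small fixed $\varepsilon>0$. In both cases \eqref{eq:echi} gives $e_*\ge c$ and $\chi^2\le C$. This contradicts Lemma~\ref{lem:change}(a). \qed

\subsection{The Lower Bound in Part (a)}

Take masks and analysts with regret at most $\Reg_n(\zeta)+1$. This is $O(n\delta)$ by the upper bound. Since $U$ is non-decreasing, Fact~\ref{f:cf} lets us assume that the analyst uses the score $L_i$.

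Choose $t=C\zeta^2$ with $C>\sup s^2/\kappa^2$, and $\varepsilon=2\gamma/(n\zeta\alpha r_*)$. By \eqref{eq:echi} and Assumption~\ref{as:valley},
\[
e_*\ge\frac{2\gamma}{n\zeta r_*}+\frac{M\zeta^2}{3r_*}-o(\delta),\qquad\frac{\alpha\chi^2}{4\gamma}\le\frac\gamma{n\zeta r_*}+o(\delta).
\]
By Lemma~\ref{lem:decomp}(b), $T\to\alpha$ and $r\to r_*$ in probability. So \eqref{eq:W} and Lemma~\ref{lem:change}(b) give
\[
\Reg\ge\frac\Lambda{r_*}\bigg(\frac{Mn\zeta^2}3+\frac{\gamma+\EE\min\{\Omega,1\}}\zeta\bigg)-o(n\delta).
\]
If $n\zeta^3\to\infty$, then $1/\zeta=o(n\delta)$ and we are done. Passing to subsequences, we may assume $n\zeta^3=O(1)$, which means $n\zeta\delta=O(1)$. It remains to verify the two limits required by Lemma~\ref{lem:slack}.

\paragraph{Below the threshold.}
Lemma~\ref{lem:constraint} with $\varphi=0$ and $h=\min\{L,1\}f$ gives
\begin{equation}\label{eq:Ll}
\EE\av{\min\{L,1\}-\ell}\le\alpha-\EE T=O(\delta).
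\end{equation}
Apply the last assertion of Lemma~\ref{lem:decomp}(b) to the function equal to $\min\{L,1\}-\ell$ on the red set and to $1$ elsewhere. It shows that, given $\ell\le u_*$, a point is red with probability tending to one and $L-\ell\to0$ in probability. Since $L\ge\ell$, for $u\in(u_0,u_*)$ we get
\[
\frac{\EE Z(u)+1}{n\zeta}=\EE[(\alpha-L)\one\{\text{red},\,L\le u\}]\ \to\ \EE[(\alpha-\ell)\one\{\ell\le u\}]>0.
\]
As $\mathrm{Var}\,Z(u)\le Cn\zeta$, it follows that $Z(u)\to\infty$ in probability.

\paragraph{Above the threshold.}
Let $u=u_*+\eta<u_1$ and $T_u=\av{\ell\,\one\{L\le u\}}$. A rejected point with $L>u$ has either $\min\{L,1\}-\ell>\eta/2$ or $\ell-u_*>\eta/2$. By \eqref{eq:Ll}, $\EE X=O(\delta)$ and $\PP(r<r_*/2)=O(\delta)$, we get $\EE(T-T_u)=O(\delta)$.

Apply Lemma~\ref{lem:constraint} with $\varphi=0$ and $h=\ell f\one\{L\le u\}$. Here $A^h\le\min\{A,A(u)\}$. If $Z(u)\ge0$, then $R\ge R(u)$, so $\alpha\zeta R-1-A^h\ge Z(u)$. Thus, whenever $R>0$, we have $\alpha\zeta R/(1+A^h)\ge1+Z(u)_+/(n\zeta)$. The lemma gives
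\[
\EE[T_uZ(u)_+]\le n\zeta(\alpha-\EE T_u)=O(n\zeta\delta)=O(1).
\]
Since $T_u\to\alpha$ in probability, $Z(u)_+$ is tight.

On the other hand, $Z(u)+1$ is a sum of $n$ bounded i.i.d.\ terms. Each has mean $O(\zeta)$ and equals $-1$ with probability $\zeta\EE[L\one\{\text{red},\,L\le u\}]\ge c\zeta$. So the variance of $Z(u)$ diverges. By the central limit theorem, $\PP(|Z(u)|\le H)\to0$ for every fixed $H$. Hence $Z(u)\to-\infty$ in probability. Lemma~\ref{lem:slack} now completes the proof. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

Now $\delta=n^{-2/3}$, and $y$ and $k$ are as in \eqref{eq:kernel}. Put $\bar y=\EE[sy]/r_*$, so that $\Ca n^{1/3}=\frac35n\Lambda\bar y$. Assumption~\ref{as:valley} gives, uniformly in $x$,
\begin{equation}\label{eq:ints}
\int(y-d)_+\sim\tfrac23\kappa y^{3/2},\quad\int(y-d)_+^2\sim\tfrac8{15}\kappa y^{5/2},\quad\int kd\sim\frac y5,\quad\int k^2\sim\frac6{5\kappa\sqrt y},
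\end{equation}
where the integrals are over $p$. We will also use the identity $n\kappa y^{3/2}=3\gamma\pi s/(\alpha r_*)$.

\subsection{The Lower Bound}

Take valid procedures. We may assume $\Reg\le Cn\delta$. Let $\varphi=(y-d)_+/f$, so that $f'=(1+\varphi)f=\max\{f,\pi+y\}$. The function $f_0'=\max\{\ell f,\pi+y\}$ is non-decreasing in $p$ and at most $f'$.

Under the perturbed law, label each point null with probability $f_0'/f'$. Validity, applied conditionally on the covariates and labels, gives $\EE'\av{f_0'/f'}\le\alpha$. For large $n$ we have $f_0'/f'\ge\ell+e$, where $e=(y/f)\one\{\ell\le u_*\}$. Here $e_*=\bar y$, and by \eqref{eq:ints}
\[
\chi^2\le(1+o(1))\,n\,\EE\Big[\frac{8\kappa y^{5/2}}{15\pi}\Big]=(1+o(1))\frac{8\gamma}{5\alpha}\bar y.
\]
Lemma~\ref{lem:change}(b) with $W=0$ gives $\Reg\ge n\Lambda(\bar y-\frac25\bar y)-o(n\delta)$, as required.

\subsection{Validity of the Procedure in Section~\ref{sec:proc}}

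Uniformly in the data, $\|Y_i\|\le C\delta$. Also $\EE\hat\Sigma=O(\delta)$ and $b=O(\delta)$. For large $n$, the kernel $k$ vanishes on $[0,s_{u_1}(x)]$. When step 1 is passed, the weights $\sigma(x_i)\cdot F(\hat v)$ are positive and all thresholds satisfy $c_i(j)\le s_{u_1}(x_i)$.

Replacing $p_i$ by $0$ deletes $Y_i$ from $\hat v$ and $\hat\Sigma$. Let $I_i$ indicate that step 1 is passed after this replacement, and let $R_i$ be the resulting number of rejections. If any $I_i$ equals $1$, Taylor's theorem and $\hat v\cdot F(\hat v)=1$ give the deterministic relation
\begin{equation}\label{eq:loo}
\sum_iY_i\cdot F(\hat v-Y_i)=1-\mathrm{tr}\{\nabla F(\hat v)\hat\Sigma\}+O(\delta\,\mathrm{tr}\,\hat\Sigma)=1+b+O(n^{-1/10}\delta),
\end{equation}
and every summand on the left is nonnegative.

A $p$-value below its threshold has $Y_i=0$. So, by the usual property of step-up procedures, $i\in\cR$ if and only if
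\begin{equation}\label{eq:stepup}
I_i=1\quad\text{and}\quad p_i\le\alpha'\,\sigma(x_i)\cdot F(\hat v-Y_i)\min\{R_i/n,r_1\},
\end{equation}
and in that case $R=R_i$.

Fix the covariates and any distribution allowed in the definition of validity. For a null $i$, let $h_i$ be the value of its density at $s_{u_1}(x_i)$. Monotonicity gives $\PP(p_i\le q)\le h_iq$ for $q\le s_{u_1}(x_i)$, and $\EE k(x_i,p_i)\ge h_i$. Since $p_i$ is independent of $(I_i,R_i,\hat v-Y_i)$,
\[
\EE\frac{\one\{i\in\cR\}}{\max\{R,1\}}\le\frac{\alpha'h_i}n\,\EE[I_i\,\sigma(x_i)\cdot F(\hat v-Y_i)]\le\alpha'\,\EE[I_i\,Y_i\cdot F(\hat v-Y_i)].
\]
Sum over the nulls and use \eqref{eq:loo}. The FDR is at most $\alpha'(1+b+Cn^{-1/10}\delta)$, which is at most $\alpha$ for large $n$.

\subsection{Regret of the Procedure}

Return to the law $P$, and put $\varepsilon_n=n^{-1/2}\log n$. We have $\EE\hat v=v+O(\delta)$. The summands of $\hat v$ and of $\hat\Sigma/\delta$ are $O(\delta)$ and have total variance $O(\delta)$. The sets $\{(x,p):p\le\vartheta\cdot\sigma(x)\}$, $\vartheta\in\mathbb R^2$, form a VC class. By the Bernstein, DKW and VC inequalities, there is an event of probability $1-O(n^{-2})$ on which:
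\begin{itemize}
\item $\|\hat v-v\|$ and $\|\hat\Sigma-\EE\hat\Sigma\|/\delta$ are at most $\sqrt\delta\log n$;
\item $\Delta\le\varepsilon_n$, and all these sets have empirical frequency within $\varepsilon_n$ of their probability.
\end{itemize}
We work on this event. Step 1 is passed, and every $I_i$ equals $1$.

\paragraph{The rejection set.}
For $q\le r_1$, the fraction of points with $p_i\le c_i(nq)$ is uniformly within $o(1)$ of $P\{p\le s(x)q/r_*\}$. As a function of $q$, this probability is concave. It equals $q$ at $0$ and at $r_*$, and has slope $\rho<1$ at $r_*$. Therefore $r=r_*+o(1)$. The same argument gives $R_i<nr_1$ for every $i$.

The final thresholds are $\varsigma(s+t\dot s)$, where $\varsigma=\alpha'r/(\hat v_0+t\hat v_1)$. By Assumption~\ref{as:smooth}, $f(\cdot\mid x)$ is uniformly Lipschitz near $s(x)$, where it equals $\pi(x)/u_*$. Expanding the number of rejections and the definition of $\varsigma$, and using $\delta\log^2n=o(\varepsilon_n)$, we obtain
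\begin{align*}
u_*(r-r_*)&=v_1t+v_0(\varsigma-1)+O(\varepsilon_n+(r-r_*)^2),\\
v_0(\varsigma-1)&=\alpha(r-r_*)-(\hat v_0-v_0)-v_1t+O(\varepsilon_n+(r-r_*)^2).
\end{align*}
Solving these equations with the definition of $t$ gives
\[
r-r_*=-\frac{\hat v_0-v_0}{u_*-\alpha}+O(\varepsilon_n),\qquad\varsigma=1+O(\varepsilon_n).
\]
The thresholds are thus $s_{u_*+t}+O(\varepsilon_n)$. So $\cR$ differs from the set of the $R$ smallest $\ell_i$ only within a band of lfdr values of width $O(\varepsilon_n)$, which holds $O(n\varepsilon_n)$ points. Hence $D=O(\varepsilon_n^2)$ on the event, and $\EE D=o(\delta)$. By \eqref{eq:gamma} and \eqref{eq:ints},
\[
\EE\Psi(r)=\frac{\Lambda\gamma}{\alpha r_*^2}\mathrm{Var}(\hat v_0)+o(\delta)=\frac{\Lambda\gamma}{\alpha r_*^2}\,\EE\Big[\frac{6\pi s^2}{5n\kappa\sqrt y}\Big]+o(\delta)=\tfrac25\Lambda\bar y+o(\delta).
\]

\paragraph{The unused level.}
Integrate \eqref{eq:stepup} over $p_i$, using $\ell f=\pi$ below the threshold. Since $\PP(R_1>nr_1)=O(n^{-2})$,
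\[
\EE T=\alpha'\,\EE[I_1\,\pi(x_1)\,\sigma(x_1)\cdot F(\hat v-Y_1)]+o(\delta).
\]
If $\pi(x_1)$ is replaced by $k(x_1,p_1)$, the right side becomes $\alpha+o(\delta)$, by symmetry and \eqref{eq:loo}. Now $\EE[k(x_1,p_1)\mid x_1]=\pi+(1+o(1))y/5$, and $\sigma\cdot F=s/(\alpha r_*)+o(1)$ when $I_1=1$. Hence $\alpha-\EE T=\bar y/5+o(\delta)$.

Lemma~\ref{lem:decomp}(a) gives $\Reg=\frac35n\Lambda\bar y+o(n\delta)=(\Ca+o(1))n^{1/3}$, which matches the lower bound. Finally, \eqref{eq:ratio} follows from Corollary~\ref{cor:stretch} and $\frac53\,2^{-2/3}=(125/108)^{1/3}$. \qed

\end{document}
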